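# A sharp lower bound for the robust location of fuzzy data when the weights of the levels are left unspecified

Claude

*Autonomous unpublished manuscript*

**Abstract**—M-estimators of location for fuzzy data depend on a mid/spr metric, which involves a weight θ for the spreads and a weighting measure φ for the levels. This paper determines how robust a single fuzzy-valued estimate can be for all φ at once. Suppose that k of n observations are arbitrary, with 1 ≤ k < n/2, and compare the squared distance between the estimate and the mean of the other observations with the variance of those observations. For one fixed metric, the best worst-case ratio is k/(n−2k). For all φ and any 0 < θ ≤ 1, we obtain the best ratio in closed form, together with an L-estimator attaining it. The ratio is strictly larger than k/(n−2k) when θ < 1, and it diverges as θ → 0, even with a single outlier. The loss is due entirely to the nestedness of the levels of the estimate. No weighted mean of the observations has a finite ratio for all φ. For θ > 1, we show that the loss is at most a factor of 3.

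**Index Terms**—fuzzy number-valued data, L-estimators, mid/spr metric, minimax bias, robust location.

## I. INTRODUCTION

Ratings, opinions and other imprecise assessments are often recorded as fuzzy numbers. A summary of their central tendency should resist outliers, and it should be a fuzzy number itself. This paper measures a conflict between these two requirements.

Sinova, Gil and Van Aelst [1] met both of them by M-estimation with respect to the mid/spr metric $D_\theta^\varphi$ of [2], [3]. Their representer theorem gives conditions under which the estimate is a weighted mean of the observations, and hence a fuzzy number. They also gave conditions for it to have the highest breakdown point compatible with translation equivariance. Work on this problem has followed two main lines.

- *Weighted means based on a metric.* These include fuzzy trimmed means [4], scale equivariant M-estimators [5], and extensions to functional data and fuzzy vectors [6], [7].
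- *Medians based on a representation.* These include the 1-norm median [8], the median in [9], and the support medians of [10]. The representation matters, since level-wise medians of mid-points and spreads are known not to define a fuzzy number in general.

The measure $\varphi$ expresses which levels matter to the analyst. It is not part of the probabilistic model, and two users of the same summary may choose it differently. It is therefore natural to ask whether the estimators in [1] can be improved so that one estimate is robust under every choice of $\varphi$.

The breakdown point only records whether an estimate stays bounded. We use the finer robustness coefficient of Allouah *et al.* [11] and Bareilles *et al.* [12], which bounds the squared error by a multiple of the variance of the regular observations. With $k$ outliers among $n$ observations, this coefficient is at least $k/(n-2k)$ [11, Prop. 6]. To our knowledge, no larger bound valid for all estimators was available for fuzzy data.

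For $1\le k<n/2$ and $0<\theta\le1$, we find the exact optimal coefficient when the guarantee must hold for all samples of fuzzy numbers and all $\varphi$. The lower bound covers every fuzzy-valued estimator, with no assumption of equivariance, continuity or level-wise computation. For the value $\theta=1/3$ used in the examples of [1] and 20% of outliers, the optimum is $3/4$, whereas the known bound is $1/3$.

The known bound compares two possible sets of regular observations. Ours uses one sample with a long chain of levels, along which the apparent outliers rotate. Each level could be estimated with coefficient $k/(n-2k)$ on its own, but for $\theta<1$ such estimates cannot be nested.

The upper bounds use three classical ideas: applying a real-valued statistic to the end-points of the levels [8], [13], bounding L-statistics by the Cauchy–Schwarz inequality [14], and McShane's extension formula [15].

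Section II fixes the notation and the criterion. Section III presents the main theorem, the extremal samples and their consequences. Section IV compares the optimum with existing estimators, and Section V discusses the scope of the results. The proofs are gathered in the Appendix.

## II. FUZZY DATA AND THE ROBUSTNESS CRITERION

Let $\mathcal F_c^*(\mathbb R)$ be the space of bounded fuzzy numbers, with the usual level-wise arithmetic. We use the characterization in [16]. The intervals $[-l(\alpha),r(\alpha)]$, $\alpha\in[0,1]$, are the levels of a fuzzy number if and only if the real functions $l$ and $r$ are non-increasing, left-continuous on $(0,1]$ and right-continuous at $0$, and $l(1)+r(1)\ge0$.

### A. The mid/spr metrics

For a compact interval $I$, let $\operatorname{mid}I$ be its mid-point and $\operatorname{spr}I$ its half-length. Then

$$I\subset J\iff|\operatorname{mid}J-\operatorname{mid}I|\le\operatorname{spr}J-\operatorname{spr}I.\tag{1}$$

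Let $\Phi$ be the set of probability measures on $[0,1]$ with a density that is positive on $(0,1)$.

**Definition II.1.** For $\theta>0$ and $\varphi\in\Phi$, put

$$\delta_\theta(I,J)^2=(\operatorname{mid}I-\operatorname{mid}J)^2+\theta(\operatorname{spr}I-\operatorname{spr}J)^2,$$

$$D_\theta^\varphi(\tilde U,\tilde V)^2=\int_{[0,1]}\delta_\theta(\tilde U_\alpha,\tilde V_\alpha)^2\,d\varphi(\alpha).$$

The range $0<\theta\le1$ is the one produced by the original construction of Bertoluzza *et al.* [2] with symmetric weights. There, the squared differences between the points $\operatorname{mid}+t\operatorname{spr}$ of two intervals are averaged over $t\in[-1,1]$, and $\theta$ is the average of $t^2$.

### B. The robustness coefficient

Throughout, $n$ and $k$ are integers with $1\le k<n/2$, and

$$N=n-k,\qquad\kappa_0=\frac{k}{n-2k}.$$

An *estimator* is any mapping $T$ from samples $\tilde{\mathbf x}=(\tilde x_1,\dots,\tilde x_n)$ of fuzzy numbers to $\mathcal F_c^*(\mathbb R)$. The letter $S$ always denotes a subset of $\{1,\dots,n\}$ with $N$ elements. It indexes the regular observations and is unknown to the estimator. Their Aumann-type mean and their variance are

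$$\bar x_S=\frac1N\sum_{i\in S}\tilde x_i,\qquad V_\theta^\varphi(S)=\frac1N\sum_{i\in S}D_\theta^\varphi(\tilde x_i,\bar x_S)^2.$$

Variances of real numbers are likewise normalized by the number of terms.

**Definition II.2.** For $\Psi\subset\Phi$, the *robustness coefficient* $\kappa(T;\theta,\Psi)$ is the least $\kappa\ge0$ such that

$$D_\theta^\varphi\big(T(\tilde{\mathbf x}),\bar x_S\big)^2\le\kappa\,V_\theta^\varphi(S)\tag{2}$$

for all $\tilde{\mathbf x}$, all $S$ and all $\varphi\in\Psi$. It is infinite if no such $\kappa$ exists. We write

$$\kappa^*(\theta)=\inf_T\kappa(T;\theta,\Phi).$$

For a single $\varphi$, (2) is the criterion of [11]. In the definition of $\kappa^*(\theta)$, the estimator may depend on $n$, $k$ and $\theta$, but not on $\varphi$.

## III. OPTIMAL ROBUSTNESS FOR ALL WEIGHTS OF THE LEVELS

### A. The exact coefficient

Fix $0<\theta\le1$ and put

$$\varrho=\frac{1-\sqrt\theta}{1+\sqrt\theta},\qquad\tau_m=\frac{1-\varrho^m}{1+\varrho^m}.$$

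Write $N=Mk+j$ with integers $M\ge1$ and $0\le j<k$, and define

$$h=\frac{(k-j)\,\tau_M+j\,\tau_{M+1}}{N\sqrt\theta}.\tag{3}$$

The Appendix shows that $0<h<1$.

For $1\le i\le n$, let $a_i=\varrho^{\lfloor(i-1)/k\rfloor}$ and $b_i=\varrho^{\lfloor(n-i)/k\rfloor}$, where $0^0=1$. Define weights with sum one by

$$w_i\propto\frac{(1-a_i)(1-b_i)}{1+a_ib_i}.\tag{4}$$

They satisfy $w_i=w_{n+1-i}$, and they are positive exactly when $k<i\le N$.

**Definition III.1.** For $y\in\mathbb R^n$ with ordered coordinates $y_{(1)}\le\dots\le y_{(n)}$, let $f_\theta(y)=\sum_iw_iy_{(i)}$. The *tapered L-estimator* $T_\theta$ has levels

$$T_\theta(\tilde{\mathbf x})_\alpha=\Big[f_\theta\big((\inf(\tilde x_i)_\alpha)_{i\le n}\big),\ f_\theta\big((\sup(\tilde x_i)_\alpha)_{i\le n}\big)\Big].$$

The function $f_\theta$ is continuous, odd and non-decreasing in each coordinate. By the characterization in Section II, $T_\theta(\tilde{\mathbf x})$ is therefore a fuzzy number. For $\theta=1$, $f_\theta$ is the ordinary trimmed mean. For smaller $\theta$, the weights taper towards the trimmed ends.

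**Theorem III-A.1.** *Let $1\le k<n/2$ and $0<\theta\le1$. Then*

$$\kappa^*(\theta)=\kappa(T_\theta;\theta,\Phi)=\frac{h}{1-h}.$$

*Moreover, every estimator satisfies $\kappa(T;\theta,\Psi)\ge h/(1-h)$ for each of the following smaller families $\Psi$:*

i) *the measures in $\Phi$ whose density is at most $n/\gcd(n,k)$;*

ii) *the measures with density $p\alpha^{p-1}$, $p\ge1$.*

*These lower bounds remain valid if the data must be supported in a fixed nondegenerate bounded interval.*

The last assertion covers bounded referentials such as those of rating scales. Item i) shows that the weights need not be sharply concentrated. With 20% of outliers, densities bounded by 5 suffice.

**Example III.1.** Take $n=5$, $k=1$ and $\theta=1/3$. Then $\varrho=2-\sqrt3$, $h=3/7$ and $\kappa^*=3/4$. At each level, the optimal estimator applies the weights $(0,5,6,5,0)/16$ to the ordered lower end-points and to the ordered upper end-points.

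The estimator $T_\theta$ needs no iteration or preliminary scale estimate. It is equivariant under the addition of a fuzzy number and under multiplication by any real scalar, because $f_\theta(cy+u)=cf_\theta(y)+u$ for $c,u\in\mathbb R$.

### B. The extremal samples

The lower bound comes from fuzzy numbers whose levels grow alternately to the left and to the right.

Let $z\in\mathbb R^n$, extend its indices periodically modulo $n$, and put $C=2\max_i|z_i|$. For $t\ge1$, define

$$u_i^t=tC+z_{i+tk},\qquad I_i^t=\begin{cases}[-u_i^t,\ u_i^{t+1}]&\text{if $t$ is odd,}\\[2pt] [-u_i^{t+1},\ u_i^t]&\text{if $t$ is even.}\end{cases}$$

Since $0\le u_i^t\le u_i^{t+1}$, we have $I_i^t\subset I_i^{t+1}$.

Choose $1=\beta_0>\beta_1>\dots>\beta_L=0$, and call $\Gamma_t=(\beta_t,\beta_{t-1}]$ the $t$-th *band*. The *staircase sample* generated by $z$ consists of the fuzzy numbers $\tilde x_i$ with level $I_i^t$ for $\alpha\in\Gamma_t$ and level $I_i^L$ for $\alpha=0$.

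Let $S_t$ be the set of $i$ such that $i+tk$ is congruent modulo $n$ to one of $1,\dots,N$. Put

$$d_i=\frac{z_{i+k}-z_i}2,\qquad c_i=\frac{z_{i+k}+z_i}2\qquad(1\le i\le N),\tag{5}$$

and let $\bar d$ be the mean of the $d_i$. On $\Gamma_t$, the pairs (mid-point, spread) of the observations in $S_t$ are, in some order,

$$\Big((-1)^{t+1}\big(\tfrac C2+d_i\big),\ \big(t+\tfrac12\big)C+c_i\Big),\qquad1\le i\le N.\tag{6}$$

Suppose that $\bar d>0$. From one band to the next, the mean of the mid-points in (6) moves by $C+2\bar d$, while the mean of the spreads grows only by $C$. By (1), a fuzzy number cannot follow these means. The next lemma adds up the discrepancies.

**Lemma III-B.1.** *Let $\tilde U$ be any fuzzy number, and choose $\alpha_t\in\Gamma_t$ for $1\le t\le L$. Put*

$$e_t=\operatorname{mid}\tilde U_{\alpha_t}-\operatorname{mid}(\bar x_{S_t})_{\alpha_t},\qquad e_t'=\operatorname{spr}\tilde U_{\alpha_t}-\operatorname{spr}(\bar x_{S_t})_{\alpha_t}.$$

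*Then*

$$2(L-1)\bar d\le2\sum_{t=1}^L|e_t|+e_L'-e_1'.\tag{7}$$

Only two of the spread errors appear in (7), so on a long chain the mid-points must absorb the discrepancy. In Example III.1, an extremal generator is $z=(-4,-1,0,1,4)$.

### C. The cost of nestedness

The following yardstick isolates the source of the loss. Its lower bound is that of [11], and we claim no novelty for its value.

**Proposition III-C.1.**

i) *Suppose that an estimate may be any pair of bounded measurable mid and spr functions, without nestedness. Then one rule satisfies (2) with $\kappa=\kappa_0$ for all $\theta>0$ and all $\varphi\in\Phi$.*

ii) *For fixed $\theta>0$ and $\varphi\in\Phi$, we have $\min_T\kappa(T;\theta,\{\varphi\})=\kappa_0$, and a weighted mean of the observations attains the minimum.*

Thus there is no loss if $\varphi$ is known, or if nestedness is waived. Theorem III-A.1 describes what happens otherwise.

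**Corollary III-C.1.**

i) *For $0<\theta<1$, $\kappa^*(\theta)>\kappa_0$, whereas $\kappa^*(1)=\kappa_0$.*

ii) *For fixed $\theta\in(0,1]$, $\kappa^*(\theta)/\kappa_0\to\theta^{-1/2}$ as $k/n\to0$.*

iii) *For fixed $n$ and $k$, $\kappa^*(\theta)\to\infty$ as $\theta\to0$. Hence no estimator satisfies (2) with one finite constant for all the metrics $D_\theta^\varphi$, even if $k=1$.*

The divergence has an interpretation that does not involve taking the mean as the target. Even when all the regular observations have the same mid-point at some level, the variability of their spreads can displace the estimated mid-point.

**Theorem III-C.1.** *Let $n=(M+1)k$ with $M\ge2$, and put $\gamma^*=\sqrt{3/(M^2-1)}$. Let $T$ be an estimator whose support always lies in the convex hull of the supports of the observations. For every $\gamma<\gamma^*$, there are a sample, a set $S$ and a level $\alpha$ such that*

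- *the intervals $(\tilde x_i)_\alpha$, $i\in S$, have a common mid-point $\mu$;*
- *their spreads have standard deviation $\sigma>0$;*
- *$|\operatorname{mid}T(\tilde{\mathbf x})_\alpha-\mu|>\gamma\sigma$.*

*The constant is sharp. If the weights in Definition III.1 are replaced by $w_i\propto\lfloor(i-1)/k\rfloor\lfloor(n-i)/k\rfloor$, this displacement never exceeds $\gamma^*\sigma$.*

For $k=1$, these weights give Sen's rank-weighted mean [17]. In that case the theorem shows that the defect of the level-wise mid/spr median cannot be repaired. For $n\ge3$, no estimator that stays within the range of the data can always return the mid-point shared by $n-1$ observations at a level.

### D. Metrics that emphasize the spreads

The behaviour is not symmetric in $\theta$ and $1/\theta$. For large $\theta$, one can estimate the spreads first and then fit the mid-points to them.

**Theorem III-D.1.** *For $\theta\ge1$,*

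$$\kappa_0\le\kappa^*(\theta)\le\min\left\{\theta,\ \frac{(1+\sqrt{1+\theta})^2}{\theta}\right\}\kappa_0\le3\kappa_0.$$

*In particular, $\kappa^*(\theta)\to\kappa_0$ as $\theta\to\infty$.*

## IV. COMPARISON WITH EXISTING ESTIMATORS

The value (3) depends on $n$ and $k$ only through $k/n$. Table I evaluates the optimum at the contamination proportions used in the simulations of [1].

**TABLE I.** Optimal robustness coefficients (decimals are rounded).

| $k/n$ | One fixed metric | All $\varphi$, $\theta=1/3$ | All $\varphi$, $\theta=0.1$ | All $\varphi$, $\theta=0.01$ |
|---|---|---|---|---|
| 0.1 | 1/8 | 0.238 | 0.537 | 3.94 |
| 0.2 | 1/3 | 3/4 | 2.16 | 20.2 |
| 0.4 | 2 | 5 | 15.5 | 150.5 |

No choice of loss function or tuning constants within the representer theorem of [1] can approach the values for all $\varphi$.

**Proposition IV.1.** *Suppose that $T(\tilde{\mathbf x})=\sum_i\omega_i\tilde x_i$, where the $\omega_i\ge0$ have sum one and depend on the sample in any way. Then $\kappa(T;\theta,\Phi)=\infty$ for every $\theta>0$.*

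This covers the Huber and Hampel M-estimators computed with any fixed metric, as well as means that trim whole observations. It is compatible with their high breakdown points, which concern boundedness in a fixed metric for a fixed regular sample.

**Remark IV.1.** The usual level-wise estimators are not optimal in general either. In both examples below, the data are intervals, $0<\theta\le1$, and the $k$ outliers are a single point far to the right.

- Let $k\ge2$, and split the regular observations as evenly as possible between $\{0\}$ and $[-2,2]$. Their variance is at most $\theta$, and the 1-norm median is $[0,2]$. Its coefficient is therefore at least $1/\theta$, however small $k/n$ is.
- Let $n=(M+1)k$ with $M\ge2$. Give $k$ regular observations the (mid, spr) pair $(-\theta,0)$, another $k$ the pair $(-\theta,2)$, and the rest the pair $(0,1)$. With $A=M+\theta(M-2)$, their variance is $2\theta A/M^2$, and the level-wise trimmed mean $T_1$ has mid-point error $A/(M(M-1))$. Its coefficient is thus at least $A/(2\theta(M-1)^2)$. As $M\to\infty$, the ratio of this bound to the optimum tends to $(1+\theta)/(2\sqrt\theta)$.

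## V. CONCLUDING REMARKS

For $0<\theta\le1$, Theorem III-A.1 settles how far the robust estimation of a fuzzy location, in the sense of (2), can be made independent of the weights of the levels. Weighted means of the observations must be abandoned. Even then, nestedness imposes a loss for every $\theta<1$, and the tapered L-estimator incurs exactly that loss.

The lower bound is a worst-case statement over staircase fuzzy numbers with many levels. We do not claim it for samples restricted to trapezoids, although the upper bound applies to them. It also needs weighting measures that can be small on some levels. If all the densities lie between $1/\Lambda$ and $\Lambda$ times a fixed one, Proposition III-C.1 gives the coefficient $\Lambda^2\kappa_0$. Finally, for $\theta>1$ we have determined $\kappa^*(\theta)$ only within a factor of 3, and we do not know whether it equals $\kappa_0$.

## APPENDIX: PROOFS

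### A. Identities for the weights

Let $0<\theta\le1$. On $\mathbb R^N$ we use the inner product $\langle x,y\rangle=N^{-1}\sum_ix_iy_i$ and its norm. For $1\le i\le n$, put

$$g_i=\frac{a_i+b_i}{1+a_ib_i},\qquad z_i=\frac{b_i-a_i}{\sqrt\theta\,(1+a_ib_i)},\tag{8}$$

and define $d,c\in\mathbb R^N$ from this $z$ by (5). The same vector $z$ will give both the upper and the lower bound.

Fix $i\le N$, and write $a=a_i$, $b=b_{i+k}$ and $Z=1+\varrho ab$. Since $a_{i+k}=\varrho a$ and $b_i=\varrho b$,

$$g_i=\frac{a+\varrho b}Z,\quad g_{i+k}=\frac{\varrho a+b}Z,\quad z_i=\frac{\varrho b-a}{\sqrt\theta Z},\quad z_{i+k}=\frac{b-\varrho a}{\sqrt\theta Z}.$$

As $1-\varrho=\sqrt\theta(1+\varrho)$, it follows that

$$d_i=\frac{g_{i+k}+g_i}2,\qquad\theta c_i=\frac{g_{i+k}-g_i}2.\tag{9}$$

Combining (5) and (9) gives

$$d_i^2+\theta c_i^2=\frac{z_{i+k}g_{i+k}-z_ig_i}2,\qquad d_ic_i=\frac{z_{i+k}^2-z_i^2}4.\tag{10}$$

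Split $\{1,\dots,n\}$ into the $k$ chains $i,i+k,i+2k,\dots$ with $1\le i\le k$. Of these, $j$ have $M+1$ steps and the others have $M$ steps. In a chain with $m$ steps, $(g,z)$ equals $(1,-\tau_m/\sqrt\theta)$ at the first index and $(1,\tau_m/\sqrt\theta)$ at the last. The sums of $d_i$, of $\theta c_i$ and of both expressions in (10) telescope along each chain. Hence

$$\langle d,1\rangle=h,\qquad\langle c,1\rangle=\langle d,c\rangle=0,\qquad\|d\|^2+\theta\|c\|^2=h.\tag{11}$$

In particular,

$$\operatorname{Var}(d)+\theta\operatorname{Var}(c)=h(1-h).\tag{12}$$

The right side of (4) equals $1-g_i$, which vanishes at the ends of each chain. By (9),

$$\sum_{i\le n}(1-g_i)=\sum_{i\le N}(1-d_i)=N(1-h).$$

This sum is positive because $n>2k$, and $h>0$ by (3). Thus $0<h<1$ and $w_i=(1-g_i)/(N(1-h))$.

Define $p,q\in\mathbb R^N$ by $p_i=(h-d_i)/(1-h)$ and $q_i=-\theta c_i/(1-h)$. Equations (9), (11) and (12) yield

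$$Nw_i-1=p_i-q_i,\qquad Nw_{i+k}-1=p_i+q_i\qquad(i\le N),\tag{13}$$

$$\langle p,q\rangle=0,\qquad\|p\|^2+\frac{\|q\|^2}\theta=\frac h{1-h}=:K.\tag{14}$$

### B. Upper bound in Theorem III-A.1

We prove that, at every level $\alpha$,

$$\delta_\theta\big(T_\theta(\tilde{\mathbf x})_\alpha,(\bar x_S)_\alpha\big)^2\le\frac KN\sum_{i\in S}\delta_\theta\big((\tilde x_i)_\alpha,(\bar x_S)_\alpha\big)^2.\tag{15}$$

Integration then gives (2) for all $\varphi$.

*Step 1: eliminating the outliers.* Write $(\tilde x_i)_\alpha=[-l_i,r_i]$, so that $T_\theta(\tilde{\mathbf x})_\alpha=[-f_\theta(l),f_\theta(r)]$. Let $\bar r$ be the mean of the $r_i$ over $S$. Let $r^\circ=(r_i-\bar r)_{i\in S}$, and let $r^*$ be its increasing rearrangement. Define $\bar l$, $l^\circ$ and $l^*$ in the same way.

Since $S$ omits only $k$ indices,

$$r^*_{i-k}\le r_{(i)}-\bar r\le r_i^*\qquad(k<i\le N).$$

Multiply by $w_i$ and sum. The remaining weights vanish and $r^*$ has mean zero, so (13) gives

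$$\langle p+q,r^*\rangle\le f_\theta(r)-\bar r\le\langle p-q,r^*\rangle.$$

The same holds for $l$. There are therefore $\xi,\xi'\in[-1,1]$ with

$$f_\theta(r)-\bar r=\langle p+\xi q,r^*\rangle,\qquad f_\theta(l)-\bar l=\langle p+\xi'q,l^*\rangle.$$

The mid-point error $e$ is half the difference of these two quantities, and the spread error $e'$ is half their sum.

*Step 2: bounding the error.* Put $m^*=(r^*-l^*)/2$ and $s^*=(r^*+l^*)/2$. We claim that

$$e^2+\theta e'^2\le K\big(\|m^*\|^2+\theta\|s^*\|^2\big).\tag{16}$$

The left side is convex in $(\xi,\xi')$, so it suffices to consider $\xi,\xi'\in\{-1,1\}$.

If $\xi'=\xi$, then $e=\langle p+\xi q,m^*\rangle$ and $e'=\langle p+\xi q,s^*\rangle$. By (14) and $\theta\le1$, we have $\|p+\xi q\|^2\le K$. The Cauchy–Schwarz inequality gives (16).

If $\xi'=-\xi$, then

$$e=\langle p,m^*\rangle+\xi\langle q,s^*\rangle,\qquad e'=\xi\langle q,m^*\rangle+\langle p,s^*\rangle.$$

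Thus $e$ and $\sqrt\theta e'$ are the inner products, in $\mathbb R^N\oplus\mathbb R^N$, of $(m^*,\sqrt\theta s^*)$ with

$$(p,\ \xi q/\sqrt\theta)\qquad\text{and}\qquad(\xi\sqrt\theta\,q,\ p).$$

By (14), these two vectors are orthogonal and have squared norms at most $K$. Bessel's inequality gives (16).

*Step 3: undoing the rearrangement.* We have

$$\|m^*\|^2+\theta\|s^*\|^2=\frac{1+\theta}4\big(\|r^*\|^2+\|l^*\|^2\big)-\frac{1-\theta}2\langle r^*,l^*\rangle.$$

Sorting preserves norms, and $\langle r^*,l^*\rangle\ge\langle r^\circ,l^\circ\rangle$ by the rearrangement inequality. Since $\theta\le1$, the expression is at most

$$\Big\|\frac{r^\circ-l^\circ}2\Big\|^2+\theta\Big\|\frac{r^\circ+l^\circ}2\Big\|^2.$$

This is the variance of the mid-points over $S$ plus $\theta$ times that of the spreads, which proves (15). ∎

### C. Proof of Lemma III-B.1

Put $J_t=\tilde U_{\alpha_t}$, so that $J_t\subset J_{t+1}$. By (6) and (1),

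$$\begin{aligned}C+2\bar d-|e_t|-|e_{t+1}|&\le|\operatorname{mid}J_{t+1}-\operatorname{mid}J_t|\\&\le\operatorname{spr}J_{t+1}-\operatorname{spr}J_t=C+e'_{t+1}-e'_t.\end{aligned}$$

Summing over $1\le t<L$ gives (7). ∎

### D. Lower bounds in Theorem III-A.1

Suppose that $T$ satisfies (2) with a finite $\kappa$ on one of the two families $\Psi$. Take a staircase sample generated by the vector $z$ in (8), and let $\tilde U$ be the estimate. By (11), $\bar d=h$. By (6) and (12), the $\delta_\theta$-variance of the observations in $S_t$ equals $h(1-h)$ at every level in $\Gamma_t$. Put $B=\sqrt{\kappa h(1-h)}$.

If levels $\alpha_t\in\Gamma_t$ satisfy

$$\frac1L\sum_{t=1}^L(e_t^2+\theta e_t'^2)\le B^2,\tag{17}$$

then $\sum_t|e_t|\le LB$ and $|e_t'|\le B\sqrt{L/\theta}$. Lemma III-B.1 then gives

$$(L-1)h\le LB+B\sqrt{L/\theta}.\tag{18}$$

If (18) holds for arbitrarily large $L$, then $h\le B$, that is, $\kappa\ge h/(1-h)$. It remains to obtain (18) for each family.

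*Family i).* Let $\nu=n/\gcd(n,k)$, so that $S_{t+\nu}=S_t$. Take $L$ divisible by $\nu$ and bands of equal length. For $1\le v\le\nu$, let $\psi_v$ be the uniform distribution on the union of the bands with $t\equiv v\pmod\nu$.

If $\ell$ is Lebesgue measure and $0<\eta<1$, then $(1-\eta)\psi_v+\eta\ell$ belongs to $\Psi$. Both sides of (2) are integrals of bounded functions, so letting $\eta\to0$ shows that (2) holds for $\psi_v$. Apply it with $S=S_v$ and average over $v$ to get

$$\sum_{t=1}^L\int_{\Gamma_t}\delta_\theta\big(\tilde U_\alpha,(\bar x_{S_t})_\alpha\big)^2\,d\alpha\le B^2.$$

In each band, choose a level at which the integrand is at most its average over the band. These levels satisfy (17), and (18) follows.

*Family ii).* Fix $L$ and let $\Lambda>1$. Take $\beta_t=\exp(-\Lambda^{2(t-L)})$ for $0<t<L$. Let $\varphi_t\in\Psi$ have distribution function $\alpha^{\pi_t}$, where $\pi_t=\Lambda^{2(L-t)+1}$. Then

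$$\varphi_t(\Gamma_t)\ge e^{-1/\Lambda}-e^{-\Lambda}\longrightarrow1\qquad(\Lambda\to\infty).$$

The intervals $I_i^t$ do not depend on $\Lambda$, so $V_\theta^{\varphi_t}(S_t)\to h(1-h)$. Apply (2) with $\varphi_t$ and $S_t$, and restrict the integral on its left side to $\Gamma_t$. This gives a level $\alpha_t\in\Gamma_t$ with $e_t^2+\theta e_t'^2\le B^2+o(1)$. Hence (18) holds with $B+o(1)$ in place of $B$, and we let $\Lambda\to\infty$.

Finally, an increasing affine map carries any staircase sample into a prescribed nondegenerate interval. Applying its inverse to the sample and to the estimate multiplies both sides of (2) by the same factor. The argument therefore also covers a bounded referential. ∎

### E. Proofs of Proposition III-C.1 and Corollary III-C.1

For $\theta=1$, (3) gives $h=k/N$ and $K=\kappa_0$. Applied to real-valued data, (15) becomes

$$\big(f_1(y)-\bar y_S\big)^2\le\kappa_0\operatorname{Var}_S(y).\tag{19}$$

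At each level, apply $f_1$ separately to the mid-points and to the spreads. Adding and integrating the two instances of (19) proves part i) of the proposition.

For part ii), regard pairs of mid and spr functions as elements of the Hilbert space defined by $D_\theta^\varphi$. Project the pair just constructed onto the convex hull of the observations. The result is a weighted mean. The projection does not increase the distance to any $\bar x_S$, because $\bar x_S$ belongs to that hull.

For the matching lower bound, take $N$ observations equal to $0$ and $k$ equal to $1$. Choosing $S$ to consist of the zeros forces the estimate to be $0$. A set $S$ containing all the ones has mean $k/N$ and variance $k(n-2k)/N^2$. Hence $\kappa\ge\kappa_0$.

We turn to the corollary. If $\theta<1$, then $\tau_1=\sqrt\theta$ and $\tau_m>\sqrt\theta$ for $m\ge2$. Since $N>k$, some chain has at least two steps. Thus $h>k/N$, which proves i). As $k/n\to0$, we have $M\to\infty$ and $h\sim k/(N\sqrt\theta)$, which proves ii). Finally,

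$$\tau_m=\tanh\big(m\operatorname{artanh}\sqrt\theta\big)=m\sqrt\theta\Big(1-\frac{m^2-1}3\theta+O(\theta^2)\Big)\tag{20}$$

as $\theta\to0$. Hence $h\to1$, which proves iii). ∎

### F. Proof of Theorem III-C.1

Use a staircase sample generated by $z_i=2\lfloor(i-1)/k\rfloor-M$, $1\le i\le n$. Then $d_i=1$ for all $i\le N$, and $\operatorname{Var}(c)=(M^2-1)/3$. On $\Gamma_t$, the observations in $S_t$ therefore have a common mid-point, and their spreads have standard deviation $\sigma=1/\gamma^*$.

All the supports lie in $[-(L+\frac32)C,(L+\frac32)C]$, so the spreads of the estimate lie in $[0,(L+\frac32)C]$. For any choice of the levels $\alpha_t$, (6) gives

$$e_L'-e_1'\le(L+\tfrac32)C-(L-1)C=\tfrac52C.$$

By (7), $\max_t|e_t|\ge1-(1+5C/4)/L$. This exceeds $\gamma\sigma$ for large $L$, because $\gamma\sigma<1$.

For sharpness, suppose that the regular observations have a common mid-point $\mu$ at level $\alpha$. By (15),

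$$\big(\operatorname{mid}T_\theta(\tilde{\mathbf x})_\alpha-\mu\big)^2\le\theta K\sigma^2.$$

Let $\theta\to0$. By (20), $\theta K\to3/(M^2-1)$. Since $(1-\varrho^m)/(1-\varrho)\to m$, the weights (4) converge to those in the statement. The limiting estimator therefore satisfies the claimed bound. It also satisfies the support condition, since its weights are nonnegative. ∎

### G. Proof of Theorem III-D.1

The lower bound follows from Proposition III-C.1. Since $D_1^\varphi\le D_\theta^\varphi\le\sqrt\theta D_1^\varphi$, the estimator $T_1$ has coefficient at most $\theta\kappa_0$.

For the other upper bound, apply $f_1$ at each level to the spreads, to the upper end-points and to the negatives of the lower end-points. Call the resulting functions $s$, $r$ and $l$. They are bounded, non-increasing, left-continuous on $(0,1]$ and right-continuous at $0$, and $s\ge0$. Put $\mu^+=r-s$ and $\mu^-=s-l$. Following [15], define

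$$\mu(\alpha)=\sup_{\beta\in[0,1]}\Big(\min\{\mu^+(\beta),\mu^-(\beta)\}-|s(\alpha)-s(\beta)|\Big).$$

Then $|\mu(\alpha)-\mu(\alpha')|\le|s(\alpha)-s(\alpha')|$. The functions $s+\mu$ and $s-\mu$ are thus non-increasing and inherit the one-sided continuity of $s$. Consequently, the intervals $[\mu(\alpha)-s(\alpha),\mu(\alpha)+s(\alpha)]$ define a fuzzy number, which we take as the estimate.

We claim that $\mu(\alpha)$ lies between $\mu^+(\alpha)$ and $\mu^-(\alpha)$. Taking $\beta=\alpha$ shows that it is at least their minimum. For $\beta\ge\alpha$, the expression in the supremum is at most

$$\mu^+(\beta)-s(\alpha)+s(\beta)=r(\beta)-s(\alpha)\le\mu^+(\alpha).$$

For $\beta\le\alpha$, it is at most

$$\mu^-(\beta)-s(\beta)+s(\alpha)=s(\alpha)-l(\beta)\le\mu^-(\alpha).$$

This proves the claim.

Fix a level, and let $\sigma_m$ and $\sigma_s$ be the standard deviations over $S$ of the mid-points and spreads. Each end-point has standard deviation at most $\sigma_m+\sigma_s$. By (19), the spread error is at most $\sqrt{\kappa_0}\,\sigma_s$. Also by (19), both $\mu^+$ and $\mu^-$, and hence $\mu$, lie within $\sqrt{\kappa_0}(\sigma_m+2\sigma_s)$ of the mean mid-point. The squared $\delta_\theta$-error is therefore at most

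$$\kappa_0\big((\sigma_m+2\sigma_s)^2+\theta\sigma_s^2\big)\le\kappa_0\lambda^2\big(\sigma_m^2+\theta\sigma_s^2\big),$$

where $\lambda=(1+\sqrt{1+\theta})/\sqrt\theta$ is the operator norm of $\begin{pmatrix}1&2/\sqrt\theta\\0&1\end{pmatrix}$. Integration gives the bound. The factor $\lambda^2$ decreases in $\theta$, equals $3$ at $\theta=3$, and tends to $1$. ∎

### H. Proof of Proposition IV.1

Take $n$ bands of equal length. On $\Gamma_t$, let $\tilde x_i$ have level $[0,t]$ if $i\ne t$ and $[0,t+1]$ if $i=t$. At $\alpha=0$, use the level of the last band. These levels are nested.

Suppose that (2) holds on $\Phi$ with a finite constant. By the mixing argument in part D, it also holds for the uniform distribution on $\Gamma_t$. Choose a set $S$ omitting $t$. The variance is then zero, so the estimate has level $[0,t]$ almost everywhere on $\Gamma_t$. The weighted mean has level $[0,t+\omega_t]$ there. Thus $\omega_t=0$ for every $t$, contradicting $\sum_t\omega_t=1$. ∎
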